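\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cl}{cl}

\title{Undecidability of the minimax rate in\\structured density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
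\maketitle

\begin{abstract}
We study how many samples are needed to estimate a Lipschitz density that is Markov to an undirected graph. Known bounds replace the ambient dimension by a graph parameter: the resilience in general, and the clique number when the density is bounded away from zero. It is natural to ask which parameter gives the exact exponent. Our main result is that no parameter that can be evaluated exactly by an algorithm does so. Given a graph and an integer $\sigma$, it is undecidable whether the minimax rate in total variation is $n^{-1/(\sigma+2)+o(1)}$ or polynomially faster. It is also undecidable whether deleting one given edge improves the exponent. The proof shows that the hardest densities on certain graphs are supported on error-correcting codes, and that the largest such codes can detect whether a matroid is a limit of entropy functions. The latter problem is undecidable by a theorem of Yashfe.
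\end{abstract}

\section{Introduction}

Estimating a Lipschitz density on $[0,1]^d$ to error $\eps$ in total variation takes about $(1/\eps)^{d+2}$ samples. Structural assumptions reduce this to $(1/\eps)^{s+2}$, where the \emph{effective dimension} $s$ can usually be read off from the structure. It is the number of active variables in a sparse model, and the dimension of the support in a manifold model. Conditional independence is among the most widely used structural assumptions, and it is specified by a finite graph. One therefore expects a formula for the effective dimension in terms of that graph. We show that there is no such formula.

\paragraph{Structured density estimation}
We work in the model of \citet{vta2024}. The statistician knows a graph $G$ on $d$ vertices and observes i.i.d.\ samples from a density $p$ on $[0,1]^d$. The density is Lipschitz and Markov to $G$, and nothing else is assumed. In particular, $p$ may vanish. Those authors proved that the effective dimension $s(G)$ is at most the \emph{resilience} $r(G)$, and they showed that degree, diameter and sparsity do not describe it. For densities bounded away from zero, they later identified the exponent as the clique number $\omega(G)$ \citep{vta2025}. This leaves the question that motivated their work: which graph parameter is $s(G)$?

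\paragraph{Overview}
We prove that no algorithm, given $G$ and an integer $\sigma$, decides whether $s(G)=\sigma$. The Lipschitz constant is fixed, and the statistical model is specified by the graph alone. There is no restriction on the running time of either the estimator or the decision procedure.

The difficulty comes from the zeros of $p$. A positive Markov density is a product of clique potentials. A density with zeros can be Markov for a different reason: on its support, every separator may determine the variables on one of its two sides. We call such a support a \emph{rigid code}. The Markov property does not constrain the weights of the codewords, so each weight has to be learned separately. A large rigid code has many weights, and it also leaves room for a Lipschitz density to put appreciable mass on it. We measure the largest rigid codes by the \emph{redundancy} $\rho(G)$.

It is easy to turn a rigid code into a lower bound. The main work is the converse. We construct graphs on which \emph{every} Lipschitz Markov density becomes polynomially easier to estimate as soon as the redundancy exceeds a given threshold by any amount, however small.

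\paragraph{Contributions}
\begin{enumerate}
\item (Section~\ref{sec:sample}) We prove that the effective dimension is undecidable (Theorem~\ref{thm:main}). Consequently, one cannot decide whether removing an edge helps, and there is a finite graph whose minimax exponent is not settled by the usual axioms of set theory (Corollary~\ref{cor:main}).
\item (Sections~\ref{sec:red} and~\ref{sec:sample}) We introduce graph redundancy and convert questions about the redundancy of an arbitrary graph into questions about a minimax rate (Theorem~\ref{thm:transfer}).
\item (Section~\ref{sec:ex}) We show that redundancy recognizes almost entropic matroids (Proposition~\ref{prop:matroid}). We also compute it, together with the effective dimension, for graphs built from projective planes.
\end{enumerate}

\section{Related work}

\subsection{Density estimation}

Nonparametric estimation on forests and trees was studied by \citet{liu2011} and \citet{gyorfi2023}. For general graphs, \citet{vta2024} obtained the rate $\widetilde O(n^{-1/(r(G)+2)})$; resilience coincides with the parameter known in graph theory as treedepth. Rates governed by the largest clique or factor were obtained under positivity by \citet{vta2025}, and under an assumed factorization by \citet{kwon2025}. \citet{bartl2025} give local Wasserstein rates for directed models with continuous kernels. In each of these results the exponent is an explicit function of the graph.

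That Markov distributions with zeros need not factorize goes back to \citet{moussouris1974}. Their algebraic structure was studied by \citet{gms2006} and \citet{krs2014}. The supports that we call Markov sets, and the log-linear structure on a fixed support, also appear in symbolic dynamics \citep{cm2016}. Our estimator is a minimum distance estimator in the tradition of \citet{yatracos1985}, in the one-sided form of \citet{baraud2021}.

\subsection{Codes and undecidability}

Rigid codes are related to \emph{storage codes}, in which each symbol is a function of its neighbors \citep{mazumdar2015}. We use two standard devices from that area: linear codes from low-rank matrices that fit a graph \citep{haemers1979}, and coverings by random translates of a code \citep{alon2008}. Encodings of entropy functions and matroids by network and index coding problems appear in \citet{chan2008} and \citet{bkl2011}. Our encoding follows their spirit, but it has only undirected separations at its disposal.

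\citet{li2023} and \citet{ky2022} proved that the implication problem for conditional independence is undecidable. This does not imply our result. The Markov property is generated by statements that involve all the variables, and implication among such statements is decidable \citep{gp1993}. Our source of undecidability is the theorem of \citet{yashfe2025} on \emph{limits} of entropy functions. Limits are needed because a minimax exponent ignores subpolynomial factors.

In learning theory, \citet{bendavid2019} gave a learning problem whose solvability is independent of ZFC, and \citet{caro2023} proved undecidability of learnability for classes described by programs. \citet{lechner2024} ruled out certain dimension-like characterizations for general classes of distributions. Those results construct classes for the purpose. Here the family of models is a standard one, and all of its members can be learned at a polynomial rate.

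\section{Main Results}

\subsection{Background Definitions and Notation}

Let $G$ be a graph with vertex set $V$, where $|V|=d$, and write $[b]=\{1,\dots,b\}$. A \emph{separation} of $G$ is a partition $(A,B,S)$ of $V$ in which $A$ and $B$ are nonempty and no edge joins them. A distribution is \emph{Markov} to $G$ if $X_A$ and $X_B$ are independent given $X_S$ for every separation. This is equivalent to the usual global Markov property \citep{lauritzen1996}. The empty set counts as a clique. A vertex is \emph{universal} if it is adjacent to all others. The \emph{join} $G_1\vee G_2$ is the disjoint union of $G_1$ and $G_2$ together with all edges between them.

Fix any constant $L\ge 8$ for the whole paper. Let $\sD_L(G)$ be the set of densities on $[0,1]^d$ that are Markov to $G$ and $L$-Lipschitz in the Euclidean norm. The \emph{sample complexity} $n_G(\eps)$ is the least $n$ for which some estimator based on $n$ samples satisfies $\EE\norm{\hat p-p}_1\le\eps$ for all $p\in\sD_L(G)$. The \emph{effective dimension} of $G$ is
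\[
s(G)=\limsup_{\eps\to0}\frac{\log n_G(\eps)}{\log(1/\eps)}-2 .
\]
Thus $s(K_d)=d$, and $s(G)\le r(G)$ for all $G$. Asymptotic notation in $\eps$ refers to a fixed graph, and $\widetilde O$ hides powers of $\log(1/\eps)$.

\subsection{Graph Redundancy}\label{sec:red}

For $\sC\subseteq[b]^V$, we say that $S$ \emph{determines} $A$ if any two words of $\sC$ that agree on $S$ also agree on $A$.

\begin{defn}
A nonempty set $\sC\subseteq[b]^V$ is a \emph{rigid code} for $G$ if, for every separation $(A,B,S)$, the set $S$ determines $A$ or determines $B$.
\end{defn}

Every distribution on a rigid code is Markov to $G$. For example, on the cycle $1-2-3-4-1$ the set $\{x:x_1=x_2\}$ is rigid. It carries a family of Markov distributions with $b^3-1$ parameters, whereas the positive Markov distributions have only $O(b^2)$.

\begin{defn}
The \emph{redundancy} of a code $\sC\subseteq[b]^V$ is $d-\log_b|\sC|$. The \emph{redundancy of $G$}, written $\rho(G)$, is the infimum of this quantity over all $b\ge2$ and all rigid codes for $G$.
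\end{defn}

\subsection{Sample complexity}\label{sec:sample}

We can now state the main result. Proofs are given in the appendices.

\begin{thm}\label{thm:main}
No algorithm, given a graph $G$ and an integer $\sigma$, decides whether $s(G)=\sigma$. This remains true under the promise that one of the following holds:
\begin{enumerate}
\item[(a)] $n_G(\eps)=(1/\eps)^{\sigma+2+o(1)}$ as $\eps\to0$;
\item[(b)] $n_G(\eps)=O\big((1/\eps)^{\sigma+2-c}\big)$ for some $c>0$.
\end{enumerate}
\end{thm}

The statistical part of the proof is the following theorem, which applies to every graph $H$.

\begin{thm}\label{thm:transfer}
Given positive integers $m$ and $t$, one can compute a graph $G'$ and an integer $\sigma$ with the following property. For every graph $H$ on $m$ vertices, the graph $G=H\vee G'$ satisfies (a) if $\rho(H)\le3t$, and satisfies (b) if $\rho(H)>3t$.
\end{thm}

\begin{cor}\label{cor:main}
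\begin{enumerate}
\item No computable function from graphs to the rationals, or to the real algebraic numbers, is equal to $s$.
\item No algorithm, given a graph $G$ and an edge $e$, decides whether $s(G-e)<s(G)$.
\item If ZFC proves only true arithmetical statements, then there are a graph $G$ and an integer $\sigma$ such that ZFC neither proves nor refutes $s(G)=\sigma$ (for $L=8$, say).
\end{enumerate}
\end{cor}

\section{Graph Redundancy Examples}\label{sec:ex}

The graphs in Theorem~\ref{thm:main} are joins of two kinds of examples. The first kind makes the minimax rate sensitive to redundancy. The second has a redundancy that cannot be decided.

\subsection{Graph Redundancy Properties}

A complete graph has no separations, so its redundancy is zero. We need two further facts.

\begin{lemma}\label{lem:power}
For every $\eta>0$ and all sufficiently large $b$, there is a rigid code $\sC\subseteq[b]^V$ with $|\sC|\ge b^{d-\rho(G)-\eta}$.
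\end{lemma}

\begin{lemma}\label{lem:join}
$\rho(G_1\vee G_2)=\max\{\rho(G_1),\rho(G_2)\}$.
\end{lemma}

\subsection{Example Graph Redundancies}

\subsubsection{Projective Planes}

Let $q\ge5$ be prime, and let $\Omega_q$ be the set of points $x$ of the projective plane over $\F_q$ with $x\cdot x\ne0$. The excluded conic has $q+1$ points, so $|\Omega_q|=q^2$. The following graph is derived from the polarity graph of \citet{ers1966}.

\begin{defn}
The graph $\Gamma_{q,t}$ has vertex set $\Omega_q\times[t]$. Vertices $(x,i)$ and $(y,j)$ are adjacent if $x\ne y$ and $x\cdot y\ne0$. A \emph{frame} is a set $\{x,y,z\}\times[t]$ in which $x,y,z\in\Omega_q$ are pairwise orthogonal.
\end{defn}

Each frame is an independent set of size $3t$.

\begin{lemma}\label{lem:plane}
We have $\rho(\Gamma_{q,t})=3t$ and $\omega(\Gamma_{q,t})\le\sqrt q\,(q+1)$. There are at least $q^2(q-1)/6$ frames, and each vertex lies in at most $(q+1)/2$ of them.
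\end{lemma}

The frames cover the graph almost evenly, and any clique misses most of them. We will see that this forces a Markov support that is denser than a rigid code to have far fewer free parameters.

\begin{prop}\label{prop:amplify}
Let $H$ be a graph with a universal vertex, and let $G=H\vee\Gamma_{q,t}$ have $d$ vertices. Put $k=3t$ and $w=|V(H)|+\sqrt q\,(q+1)$, and suppose that
\begin{equation}\label{eq:large}
w+2<\frac{d+1}{k+1}<\frac{q^2(q-1)}{3(q+1)}-w .
\end{equation}
Let $\sigma=\frac{d+1}{k+1}-2$. Then (a) holds if $\rho(H)\le k$, and (b) holds if $\rho(H)>k$.
\end{prop}

For fixed $t$ and $|V(H)|$, condition \eqref{eq:large} holds for all large $q$. Indeed, its three members are asymptotic to $q^{3/2}$, $q^2t/(3t+1)$ and $q^2/3$.

\subsubsection{Matroids}

A function $h:2^E\to\R$ on the subsets of a finite set $E$ is \emph{almost entropic} if it is a pointwise limit of functions $W\mapsto\Ent(Y_W)$. Here $(Y_i)_{i\in E}$ is a random vector with finitely many values and $\Ent$ is Shannon entropy. The almost entropic functions form a closed convex cone \citep{zy1997}, so the base of the logarithm does not matter.

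\begin{thm}[\citealp{yashfe2025,matus2007}]\label{thm:yashfe}
No algorithm decides whether the rank function of a given finite matroid is almost entropic.
\end{thm}

More precisely, \citet{yashfe2025} proves that it is undecidable whether a given function $h:2^E\to\Z_{\ge0}$ is almost entropic. Such a function must be a polymatroid, which can be checked. \citet{matus2007} proves that an integer polymatroid is almost entropic if and only if its free expansion is. The free expansion is a matroid that can be computed from $h$, so the two results give the statement above.

Let $h$ be the rank function of a matroid on $E\ne\emptyset$. Its dual matroid has rank function
\[
h^*(A)=|A|-h(E)+h(E\setminus A).
\]

\begin{defn}\label{def:gadget}
Put $k=3|E|$. The graph $H_h$ has the following vertices:
\begin{itemize}
\item the elements of $E$;
\item for each nonempty independent set $I$ of $h^*$, a set $D_I$ of $k+1$ new vertices;
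\item for each circuit $R$ of $h^*$, a set $D_R$ of $k+1$ new vertices and a set $Z_R$ of $k-h^*(R)$ new vertices.
\end{itemize}
All pairs of vertices are adjacent, except that there are no edges between $I$ and $D_I$, and none between $R\cup D_R$ and $Z_R$.
\end{defn}

In a code of redundancy close to $k$, the sets $D_I$ and $D_R$ are too large to be determined. Their role is to force a rigid code to determine the other side of each of these separations.

\begin{prop}\label{prop:matroid}
$\rho(H_h)\le3|E|$ if and only if $h$ is almost entropic.
\end{prop}

\subsection{Comparison to other graphical properties}

\paragraph{Resilience and clique number}
Take $G=K_1\vee\Gamma_{q,1}$ with $q$ large, so that $d=q^2+1$. Proposition~\ref{prop:amplify} gives $s(G)=(d+1)/4-2$, which is not an integer. The clique number is $O(d^{3/4})$. The resilience exceeds the minimum degree, so it is $d-O(\sqrt d)$. Each of the two parameters therefore differs from $s(G)$ by a constant fraction of $d$.

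\paragraph{Other parameters}
Corollary~\ref{cor:main} excludes every rational-valued parameter that can be found by a finite search, such as treewidth or chromatic number. It also excludes the value of any linear or semidefinite program whose rational data can be computed from $G$, since such a value is a computable algebraic number.

\section{Conclusion}

For Markov densities that are bounded away from zero, the minimax exponent is the size of the largest clique. Once zeros are allowed, determining the exponent is at least as hard as recognizing limits of entropy functions, and no algorithm can do it. A formula for the exact rate must therefore restrict either the densities or the graphs.

Our theorem concerns the exact value of $s(G)$. We give no lower bound on the gap $c$ in case (b), and we do not know whether $s(G)$ can be approximated to any prescribed precision. The graphs we construct are dense, and we leave open whether the problem is still undecidable for graphs of bounded degree.

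\appendix

\section{Proofs on Density Estimation}

The letter $C$ denotes constants that may change from line to line. They may depend on $G$, $L$ and the fixed parameters $\lambda,\Lambda,\eta$ below, but never on a density, a grid size or an accuracy.

A continuous density $p$ is Markov to $G$ if and only if, for every separation $(A,B,S)$,
\begin{equation}\label{eq:rect}
p(x_A,x_B,x_S)\,p(y_A,y_B,x_S)=p(x_A,y_B,x_S)\,p(y_A,x_B,x_S)\quad\text{for all }x,\,y_A,\,y_B .
\end{equation}
Indeed, conditional independence says that $p\,p_S=p_{A\cup S}\,p_{B\cup S}$, where subscripts denote marginals. By continuity this holds everywhere, and a slice with $p_S(x_S)=0$ vanishes identically. This gives \eqref{eq:rect}. The converse follows by integrating over $y_A$ and $y_B$.

Call $\Sigma\subseteq[b]^V$ a \emph{Markov set} if, for every separation and every $x_S$, the slice $\{(x_A,x_B):x\in\Sigma\}$ is a product set $\Sigma_A(x_S)\times\Sigma_B(x_S)$. The support of a nonnegative tensor that satisfies \eqref{eq:rect} is a Markov set.

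For $F\subseteq[b]^V$, let $\cl(F)$ be the smallest superset of $F$ that is closed under the following rule: if it contains three of the four points in an instance of \eqref{eq:rect}, then it contains the fourth. Suppose that a nonnegative tensor $T$ satisfies \eqref{eq:rect} and is positive on $F$. Then $T$ is positive on $\cl(F)$. Moreover, after fixing a derivation of each $x\in\cl(F)$, the value $\log T(x)$ is a linear form in $(\log T(y))_{y\in F}$ whose coefficients depend only on $F$ and $x$.

\begin{defn}
A number $\lambda>0$ is \emph{admissible} for $G$ if there is a constant $C$ such that the following holds. For every $b\ge2$, every $\delta\in(0,1]$ and every Markov set $\Sigma\subseteq[b]^V$, there is a set $F\subseteq\Sigma$ with
\[
|F|\le C(b/\delta)^\lambda\qquad\text{and}\qquad|\Sigma\setminus\cl(F)|\le\delta b^d .
\]
\end{defn}

Any number larger than an admissible one is admissible. We first prove two bounds on generating sets. We then turn admissibility into an estimator, and rigid codes into a lower bound.

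\subsection{Preliminary Technical Results}

\begin{lemma}\label{lem:gen-all}
Every Markov set $\Sigma\subseteq[b]^V$ equals $\cl(F)$ for some $F$ with $|F|\le Cb^{d-\rho(G)}$.
\end{lemma}

\begin{proof}
Order $V$, and order words lexicographically. Let $F$ consist of those $x\in\Sigma$ such that, for every separation,
\[
x_A=\min\Sigma_A(x_S)\qquad\text{or}\qquad x_B=\min\Sigma_B(x_S).
\]
For each $x\in F$ and each separation, record one alternative that holds. This splits $F$ into at most $2^{3^d}$ classes. Each nonempty class is a rigid code, so it has at most $b^{d-\rho(G)}$ elements.

If $x\in\Sigma\setminus F$, then both alternatives fail for some separation. Replacing $x_A$, $x_B$ or both by the corresponding minima gives three smaller words of $\Sigma$, and these generate $x$. By induction along the order, $\Sigma\subseteq\cl(F)$. The reverse inclusion holds because $\Sigma$ is a Markov set.
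\end{proof}

The next lemma gives a much better bound if a small part of $\Sigma$ may be discarded.

\begin{lemma}\label{lem:gen-most}
Let $\sU$ be a family of independent sets of $G$, each of size $k\ge2$, with weights $\alpha_U\ge0$. Suppose that
\[
\sum_{U\ni v}\alpha_U\le1\ \text{ for every vertex }v,\qquad
\sum_{U\cap K=\emptyset}\alpha_U\ge\Lambda>1\ \text{ for every clique }K .
\]
Fix $\eta>0$. For every $b\ge2$, every $\Delta\in[0,k]$ and every Markov set $\Sigma\subseteq[b]^V$, there is a set $F\subseteq\Sigma$ with
\[
|F|\le Cb^{d-\Delta-\Lambda(k-\Delta)+\eta}\qquad\text{and}\qquad|\Sigma\setminus\cl(F)|\le b^{d-\Delta}.
\]
\end{lemma}

\begin{proof}
We may assume that $b$ exceeds a large constant, since otherwise $F=\Sigma$ works.

\paragraph{Thick points.}
For $x\in\Sigma$, the \emph{$v$-fiber} of $x$ is the set of symbols that can replace $x_v$ without leaving $\Sigma$. Let $N_v(x)\ge1$ be its size. For $v\in U\in\sU$, the triple $(\{v\},U\setminus\{v\},V\setminus U)$ is a separation. Hence the points of $\Sigma$ that agree with $x$ outside $U$ form a product set, of size $N_U(x)=\prod_{v\in U}N_v(x)$. Put $N(x)=\min_{U\in\sU}N_U(x)$. There are $b^{d-k}$ assignments to the coordinates outside $U$, so for every $z>0$,
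\begin{equation}\label{eq:thin}
|\{x\in\Sigma:N(x)\le z\}|\le|\sU|\,b^{d-k}z .
\end{equation}
For every clique $K$, the hypotheses on the weights give
\begin{equation}\label{eq:packing}
\prod_{v\notin K}N_v(x)\ge\prod_{U\cap K=\emptyset}N_U(x)^{\alpha_U}\ge N(x)^\Lambda .
\end{equation}
Let $z_0=c_0b^{k-\Delta}$, where $c_0>0$ is a small constant chosen below. Call $x$ \emph{thick} if $N(x)\ge z_0$, and \emph{thin} otherwise. Applying \eqref{eq:thin} to the ranges $2^iz_0\le N(x)<2^{i+1}z_0$ and using $\Lambda>1$, we get
\begin{equation}\label{eq:thick}
\sum_{x\text{ thick}}N(x)^{-\Lambda}\le Cb^{d-k}z_0^{1-\Lambda}
=Cc_0^{1-\Lambda}\,b^{d-\Delta-\Lambda(k-\Delta)} .
\end{equation}

\paragraph{The generators.}
Let $M=\lceil2d/\eta\rceil$ and $\beta=b^{1/M}$. For $v\in V$ and $0\le\ell\le M$, form a random set $Q_{v,\ell}\subseteq[b]$ by including each symbol with probability $\beta^{-\ell}$. All these choices are independent, and $Q_{v,0}=[b]$. Define
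\[
\ell_v(x)=\max\{0,\lfloor\log_\beta N_v(x)\rfloor-1\}.
\]
Then $\beta^{-\ell_v(x)}\le\beta^2/N_v(x)$. If $\ell_v(x)\ge1$, we also have $\beta^{-\ell_v(x)}N_v(x)\ge\beta$.

Say that $v$ is \emph{settled} at $x$ if $x_v\in Q_{v,\ell}$ for some $\ell\ge\ell_v(x)$. For a fixed $x$, these events are independent over $v$ and have probabilities at most $(M+1)\beta^2/N_v(x)$. Let $F$ be the set of thick points whose unsettled vertices form a clique. A union bound over cliques, together with \eqref{eq:packing} and \eqref{eq:thick}, gives
\begin{equation}\label{eq:EF}
\EE|F|\le C\beta^{2d}\sum_{x\text{ thick}}N(x)^{-\Lambda}
\le Cc_0^{1-\Lambda}\,b^{d-\Delta-\Lambda(k-\Delta)+\eta}.
\end{equation}

\paragraph{Most points are generated.}
For each $x\in\Sigma$ we grow a ternary tree. A node is a pair $(y,j)$, where $y\in\Sigma$, $j\in\{0,\dots,M\}^V$, and $y_v\in Q_{v,j_v}$ for all $v$. The root is $(x,0)$.

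If the set $\{v:j_v<\ell_v(y)\}$ is a clique, the node is a leaf. This set contains every unsettled vertex, so a thick leaf belongs to $F$. Otherwise, take the first nonadjacent pair $u,v$ in this set. Choose a new symbol for $u$ uniformly from the intersection of $Q_{u,\ell_u(y)}$ with the $u$-fiber of $y$, and do the same for $v$. The three children are obtained by updating $u$, updating $v$, and updating both. An update of $u$ substitutes the new symbol and raises $j_u$ to $\ell_u(y)$, and likewise for $v$. A child \emph{fails} if an intersection that it needs is empty.

Since $(\{u\},\{v\},V\setminus\{u,v\})$ is a separation, the three new points lie in $\Sigma$ and together generate $y$. Each update increases $\sum_vj_v$, so a branch contains at most $dM$ updates. If no child fails and every leaf is thick, then $x\in\cl(F)$.

Fix a branch, meaning a word of length at most $dM$ over the three kinds of children. Follow it, revealing a set $Q_{v,\ell}$ only when the branch uses it in an update. The counter $j_v$ strictly increases at each update of $v$, so no set is used twice. Each set is therefore independent of the history at the time it is revealed. Given that history, the update fails with probability at most $e^{-\beta}$. If it does not fail, then by symmetry the new symbol is uniform on the fiber.

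Let $\Pi_v$ be the transition matrix on $\Sigma$ that resamples coordinate $v$ uniformly from its fiber. This matrix is doubly stochastic. Resampling two nonadjacent coordinates at once is given by $\Pi_u\Pi_v$. The probability that the fixed branch leads from $x$ to a point $y$ is thus at most
\[
\sum_{i=0}^{dM}\ \sum_{v_1,\dots,v_i\in V}(\Pi_{v_1}\cdots\Pi_{v_i})(x,y),
\]
and the sum of this expression over $x$ is at most a constant. Sum over all branches and all thin $y$, use \eqref{eq:thin}, and add the failure probabilities. This gives
\[
\EE|\Sigma\setminus\cl(F)|\le C\big(c_0b^{d-\Delta}+b^de^{-\beta}\big),
\]
where $C$ does not depend on $c_0$. For $c_0$ small and $b$ large, the right side is at most $b^{d-\Delta}/3$, uniformly in $\Delta\le k$. By Markov's inequality, with positive probability we have both $|\Sigma\setminus\cl(F)|\le b^{d-\Delta}$ and $|F|\le3\,\EE|F|$. The lemma now follows from \eqref{eq:EF}.
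\end{proof}

\subsection{Controlling Bias and Variance}

In this subsection $\lambda$ is admissible for $G$, and $\omega=\omega(G)$. A single $\eps$-cover of $\sD_L(G)$ would lose a factor $1/\eps$ in the sample size, which the reduction cannot afford. We therefore approximate each density at several accuracies, in such a way that the pieces with the longest descriptions have the smallest mass.

\subsubsection{Bias}

\begin{lemma}\label{lem:bias}
For every integer $g\ge2$ and every $m\in(0,1/2]$, there is a finite family $\sF(g,m)$ of functions on $[0,1)^d$ with
\[
\log|\sF(g,m)|\le Cg^\omega m^{-\lambda}\log^C(g/m)
\]
such that, for each $p\in\sD_L(G)$, some $f\in\sF(g,m)$ satisfies
\begin{equation}\label{eq:approx}
0\le f\le p,\qquad f\ge(1-1/g)\,p\ \text{ on }\{f>0\},\qquad\int_{\{f=0\}}p\le m .
\end{equation}
\end{lemma}

\begin{proof}
Every $p\in\sD_L(G)$ is bounded by $1+L\sqrt d$. Let $\tau$ range over the powers of two in $[m/4,\,1+L\sqrt d]$, and let $J\le C\log(1/m)$ be their number. The sets $\{\tau\le p<2\tau\}$ cover $\{p\ge m/2\}$. For each $\tau$ we construct a function $f_\tau$ that has the first two properties in \eqref{eq:approx}, and that is positive on $\{\tau\le p<2\tau\}$ except on a set of volume at most $m/(4J\tau)$. Then $f=\max_\tau f_\tau$ satisfies \eqref{eq:approx}, and it suffices to count the possible $f_\tau$ for each $\tau$.

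\paragraph{Reduction to few tensors.}
Put $b=\lceil4L\sqrt d/\tau\rceil\ge2$ and $\kappa=\tau/(12g)$. Divide the cube into cells of side $1/b$, and divide each cell into subcells of side $1/(3gb)$. The density varies by at most $\tau/4$ on a cell and by at most $\kappa$ on a subcell. Index the subcells by pairs $(c,a)$ with $c\in\{0,\dots,b-1\}^V$ and $a\in\{0,\dots,3g-1\}^V$, and put
\[
T_a(c)=p\Big(\frac cb+\frac a{3gb}\Big).
\]
Each tensor $T_a$ is the restriction of $p$ to a product grid, so it satisfies \eqref{eq:rect}.

Let $a^W$ be obtained from $a$ by setting the coordinates outside $W$ to zero. If $p>0$ on the cell $c$, then
\begin{equation}\label{eq:hc}
\log T_a(c)=\sum_{K\text{ clique}}\ \sum_{W\subseteq K}(-1)^{|K\setminus W|}\log T_{a^W}(c).
\end{equation}
This is the usual proof of the Hammersley--Clifford theorem. M\"obius inversion gives the formula with $K$ ranging over all subsets of $V$. By \eqref{eq:rect}, the inner sum vanishes when $K$ contains two nonadjacent vertices.

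Call $a$ \emph{basic} if its nonzero coordinates form a clique. There are at most $2^d(3g)^\omega$ basic vectors, and only basic vectors occur on the right of \eqref{eq:hc}.

\paragraph{Construction.}
Let $\delta=\min\{1,m/(2^{d+2}J\tau)\}$, so that $b/\delta\le CJ/m$. For each basic $a$, admissibility gives a subset $F_a$ of the support of $T_a$, of size at most $C(J/m)^\lambda$, whose closure misses at most $\delta b^d$ points of that support.

Call the subcell $(c,a)$ \emph{known} if $T_0(c)\ge\tau/2$ and $c\in\cl(F_{a^W})$ for every clique $W$. Set
\[
f_\tau=\kappa\big(\lfloor T_a(c)/\kappa\rfloor-1\big)\quad\text{on each known subcell }(c,a),
\]
and set $f_\tau=0$ elsewhere. If $(c,a)$ is known, then $p\ge\tau/4$ on the whole cell $c$. On the subcell we have $p-3\kappa\le f_\tau\le p$, and $3\kappa=\tau/(4g)\le p/g$. This gives the first two properties in \eqref{eq:approx}.

If a cell $c$ meets $\{\tau\le p<2\tau\}$, then $p\ge3\tau/4$ on it. So $T_0(c)\ge\tau/2$, and $c$ lies in the support of every $T_{a^W}$. For each fixed $a$, the subcell $(c,a)$ therefore fails to be known for at most $2^d\delta b^d$ of these cells. The exceptional volume is at most $2^d\delta\le m/(4J\tau)$, as required.

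\paragraph{Counting.}
Let $N=Cg^\omega(J/m)^\lambda$ be the number of basic vectors times the bound on $|F_a|$. There are at most $(b^d+1)^N$ choices for the collection $(F_a)$. Fix one, and let $\theta$ be the vector of the at most $N$ numbers $\log T_a(c)$ with $c\in F_a$.

For $c\in\cl(F_0)$, the value $\log T_0(c)$ is a fixed linear form in $\theta$. Comparing these forms with $\log(\tau/2)$ determines which subcells are known. On a known subcell, \eqref{eq:hc} expresses $\log T_a(c)$ as a fixed linear form in $\theta$. Hence $f_\tau$ is determined by comparing at most $(3gb)^d$ linear forms with at most $Cg/m$ thresholds. A system of $N'$ affine inequalities in at most $N$ variables has at most $(N'+1)^N$ truth patterns. Since $b\le C/m$, the logarithm of the number of possible $f_\tau$ is at most $CN\log(g/m)$.
\end{proof}

\subsubsection{Variance}

\begin{prop}\label{prop:upper}
If $\lambda\ge\omega+1$ is admissible for $G$, then $n_G(\eps)=\widetilde O(\eps^{-(\lambda+1)})$.
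\end{prop}

\begin{proof}
Let $\eps=2^{-J}$ with $J\ge2$, and let $n=\lceil\eps^{-(\lambda+1)}\rceil$. It suffices to achieve expected error at most $CJ^C\eps$ with $n$ samples.

\paragraph{Candidates.}
For $p\in\sD_L(G)$ and $1\le j<J$, choose $f_j\in\sF(2^j,2^j\eps)$ as in Lemma~\ref{lem:bias}, and put $f_J=0$. Define
\[
\psi_j=f_j\,\mathbf 1\{f_{j+1}=\dots=f_J=0\},\qquad\psi=\sum_{j=1}^{J-1}\psi_j .
\]
The pieces $\psi_j$ have disjoint supports, and $0\le\psi\le p$. The set $\{\psi_j>0\}$ lies in $\{f_{j+1}=0\}$, so its $p$-mass is at most $2^{j+1}\eps$. Consequently,
\begin{equation}\label{eq:pieces}
\int\psi_j\le2^{j+1}\eps,\qquad
\norm{p-\psi}_1\le2\eps+\sum_{j=1}^{J-1}2^{-j}\,2^{j+1}\eps=2J\eps .
\end{equation}
Let $\Psi$ be the finite set of functions $\psi$ obtained as $p$ varies, each with one fixed decomposition of this form. The piece $\psi_j$ depends only on $f_j,\dots,f_{J-1}$. Since $\lambda\ge\omega+1$, the logarithm of the number of possible $\psi_j$ is at most
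\begin{equation}\label{eq:count}
\sum_{i\ge j}C2^{i\omega}(2^i\eps)^{-\lambda}J^C\le C2^{-j}\eps^{-\lambda}J^C .
\end{equation}

\paragraph{The estimator.}
Let $P$ be the true distribution, $p$ its density, and $P_n$ the empirical distribution. Let $\hat\psi\in\Psi$ minimize
\[
\mathrm{score}(\psi)=\max_{\psi'\in\Psi}\Big(\int_{\{\psi>\psi'\}}\psi-P_n\{\psi>\psi'\}\Big).
\]
Let $\psi^*$ be the candidate built from $p$. Let $D$ be the maximum of $|P_n(A)-P(A)|$ over all sets $A$ of the form $\{\psi>\psi^*\}$ or $\{\psi^*>\psi\}$ with $\psi\in\Psi$.

Since $\psi^*\le p$, we have $\mathrm{score}(\psi^*)\le D$. Taking $\psi'=\psi^*$ in the score of $\hat\psi$ and using \eqref{eq:pieces}, we get
\[
D\ge\mathrm{score}(\hat\psi)\ge\int(\hat\psi-\psi^*)_+-2J\eps-D .
\]
Every candidate has integral in $[1-2J\eps,1]$, so
\begin{equation}\label{eq:oracle}
\norm{\hat\psi-p}_1\le2\int(\hat\psi-\psi^*)_++4J\eps\le4D+8J\eps .
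\end{equation}

\paragraph{The deviation.}
We have the disjoint decompositions
\[
\{\psi>\psi^*\}=\bigsqcup_j\{\psi_j>\psi^*\},\qquad
\{\psi^*>\psi\}=\{\psi^*>0\}\setminus\bigsqcup_j\{\psi_j\ge\psi^*>0\}.
\]
On each of the sets with index $j$ we have $\psi^*\le\psi_j$. By \eqref{eq:pieces}, such a set has probability at most $2^{j+1}\eps+2J\eps\le CJ2^j\eps$. Since $\psi^*$ is fixed, the number of these sets is controlled by \eqref{eq:count}.

For $N$ sets of probability at most $v$, Bernstein's inequality bounds the expected maximal deviation by $C\sqrt{v\log(2N)/n}+C\log(2N)/n$. The fixed set $\{\psi^*>0\}$ contributes at most $n^{-1/2}$. Therefore
\[
\EE D\le n^{-1/2}+CJ^C\sum_{j=1}^{J-1}\bigg(\sqrt{\frac{2^j\eps\cdot2^{-j}\eps^{-\lambda}}{n}}+\frac{\eps^{-\lambda}}n\bigg)\le CJ^C\eps .
\]
Together with \eqref{eq:oracle}, this proves the proposition. If the output must be a density, normalizing $\hat\psi$ at most doubles the error.
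\end{proof}

\subsection{Lower Bound}

\begin{prop}\label{prop:lower}
If $G$ has a universal vertex, then $n_G(\eps)\ge(1/\eps)^{(d+1)/(\rho(G)+1)-o(1)}$.
\end{prop}

\begin{proof}
Let $u$ be a universal vertex and fix $\eta>0$. For large $b$, take a rigid code $\sC\subseteq[b]^V$ as in Lemma~\ref{lem:power}. For $i\in[b]$, let $\varphi_i$ be the symmetric tent function of height one on $[\frac{i-1}{2b},\frac i{2b}]$. For $c\in\sC$ put
\[
\Phi_c(x)=\frac1{b\sqrt d}\prod_{v\in V}\varphi_{c_v}(x_v).
\]
These functions are $4$-Lipschitz, and they are positive on disjoint open cubes inside $[0,1/2]^d$. Each has integral $\mu=4^{-d}d^{-1/2}b^{-(d+1)}$. For $\theta\in\{0,1\}^{\sC}$ define
\[
p_\theta(x)=\sum_{c\in\sC}\theta_c\Phi_c(x)+\Big(1-\mu\sum_{c\in\sC}\theta_c\Big)\cdot8\,(x_u-\tfrac12)_+ .
\]
This is a density. It is $8$-Lipschitz, because at most one of its terms is nonzero at any point.

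To check \eqref{eq:rect}, fix a separation $(A,B,S)$ and a value $x_S$. The vertex $u$ lies in $S$. If $x_u\ge1/2$, the slice of $p_\theta$ is constant. If $x_u<1/2$, all codewords that contribute to the slice agree on $S$. By rigidity they all agree on $A$, or they all agree on $B$. In either case the slice is a function of $x_A$ times a function of $x_B$. Hence $p_\theta\in\sD_L(G)$.

Changing one bit $\theta_c$ changes the density by $\mu$ in $L^1$ on the cube of $c$, and it changes the probability of any event by at most $\mu$. If $n\le1/(2\mu)$, the two laws of the sample therefore differ by at most $1/2$ on every event. Assouad's lemma shows that every estimator has expected error at least $|\sC|\mu/4$ for some $\theta$. Thus $n_G(\eps)>1/(2\mu)$ whenever $\eps<|\sC|\mu/4$.

Since $|\sC|\mu\ge b^{-(\rho(G)+1+\eta)}/C$, we may take $b$ of order $(1/\eps)^{1/(\rho(G)+1+\eta)}$. This gives $n_G(\eps)\ge(1/\eps)^{(d+1)/(\rho(G)+1+\eta)}/C$ for all small $\eps$. Finally, $\eta>0$ was arbitrary.
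\end{proof}

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Proposition~\ref{prop:amplify}]
By Lemmas~\ref{lem:join} and~\ref{lem:plane}, we have $\rho(G)=\max\{\rho(H),k\}$ and $\omega(G)\le w$. Put
\[
\lambda_0=\sigma+1=\frac{d-k}{k+1},\qquad
\Lambda=\frac{q^2(q-1)}{3(q+1)}-w,\qquad
\gamma=\Lambda-\frac{d+1}{k+1}.
\]
Condition \eqref{eq:large} gives $\lambda_0>\omega(G)+1$, $\gamma>0$ and $\Lambda>1$.

Give every frame the weight $2/(q+1)$. By Lemma~\ref{lem:plane}, the frames through any vertex have total weight at most one. So the frames that meet a clique have total weight at most $w$, and those that miss it have total weight at least $\Lambda$. Hence Lemma~\ref{lem:gen-most} applies to $G$.

To check admissibility, write $\delta=b^{-\Delta}$ with $\Delta\ge0$, so that $b/\delta=b^{1+\Delta}$. Lemmas~\ref{lem:gen-all} and~\ref{lem:gen-most} provide suitable sets $F$ of size at most $Cb^{e_1}$ and $Cb^{e_2}$ respectively, where
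\begin{align*}
e_1&=d-\rho(G)&&\text{for all }\Delta\ge0,\\
e_2&=d-\Delta-\Lambda(k-\Delta)+\eta=\lambda_0(1+\Delta)-\gamma(k-\Delta)+\eta&&\text{for }0\le\Delta\le k .
\end{align*}

Suppose that $\rho(H)\le k$, so that $\rho(G)=k$ and $e_1=\lambda_0(1+k)$. Using $e_1$ for $\Delta\ge k$ and $e_2$ for $\Delta\le k$, we see that $\lambda_0+\eta$ is admissible for every $\eta>0$. Proposition~\ref{prop:upper} gives $n_G(\eps)\le(1/\eps)^{\sigma+2+o(1)}$, and Proposition~\ref{prop:lower} gives the matching lower bound. This is (a).

Suppose that $\rho(H)>k$. Then $e_1<\lambda_0(1+k)$, so there is a $\Delta_0\in(0,k)$ with $e_1<\lambda_0(1+\Delta_0)$. Take $\eta=\gamma(k-\Delta_0)/2$. Then $e_2\le\lambda_0(1+\Delta)-\eta$ for $\Delta\le\Delta_0$. Using $e_1$ for $\Delta\ge\Delta_0$ and $e_2$ for $\Delta\le\Delta_0$, we see that
\[
\lambda=\max\Big\{\frac{e_1}{1+\Delta_0},\ \lambda_0-\frac\eta{1+k},\ \omega(G)+1\Big\}
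\]
is admissible. Since $\lambda<\lambda_0$, Proposition~\ref{prop:upper} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $k=3t$. For each prime $q\ge5$, choose $a\in[k+1]$ so that $k+1$ divides $d+1$, where $d=m+a+tq^2$. Search for the first $q$ for which \eqref{eq:large} holds with $w=m+a+\sqrt q\,(q+1)$. The search terminates by the remark after Proposition~\ref{prop:amplify}. Output $G'=K_a\vee\Gamma_{q,t}$ and the integer $\sigma=(d+1)/(k+1)-2$.

For any $H$ on $m$ vertices, the graph $H\vee K_a$ has a universal vertex, and its redundancy is $\rho(H)$ by Lemma~\ref{lem:join}. Apply Proposition~\ref{prop:amplify} to this graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a matroid with rank function $h$ on $E\ne\emptyset$, construct $H_h$. Apply Theorem~\ref{thm:transfer} with $m=|V(H_h)|$ and $t=|E|$, and let $G=H_h\vee G'$. By Proposition~\ref{prop:matroid}, the pair $(G,\sigma)$ satisfies (a) if $h$ is almost entropic, and (b) if it is not. In the first case $s(G)=\sigma$, and in the second $s(G)<\sigma$. An algorithm that distinguished the two cases would contradict Theorem~\ref{thm:yashfe}.
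\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part 1 holds because one can test whether an algebraic number, given by a polynomial and an isolating interval, equals a given integer.

For part 2, start from $G=H_h\vee G'$ and add the missing edges of $H_h$ one at a time. Adding an edge enlarges $\sD_L$, so $s$ never decreases. A complete graph has redundancy zero, so the last graph has effective dimension $\sigma$ by Theorem~\ref{thm:transfer}. Hence $s(G)=\sigma$ if and only if no step increases $s$. An algorithm as in part 2 would decide this, and so would decide whether $h$ is almost entropic.

For part 3, the statement that $h$ is almost entropic is arithmetical, since distributions with rational probabilities suffice. Our proof that it is equivalent to $s(G)=\sigma$ can be carried out in ZFC. If ZFC settled every such instance, a search through all proofs would decide the problem in Theorem~\ref{thm:yashfe}.
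\end{proof}

\section{Proofs on Graph Redundancy}

We identify the alphabet with $\Z_b$ when convenient. The \emph{relative size} of a set $\sC\subseteq\Z_b^V$ is $|\sC|/b^{|V|}$. We will use the following observation several times: if $V\setminus W$ determines $W$, then the code has redundancy at least $|W|$.

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Take a rigid code $\sC_0$ over an alphabet of size $b_0$, with redundancy less than $\rho(G)+\eta/2$. Its $j$-th Cartesian power is a rigid code over an alphabet of size $b_0^j$, with the same redundancy. For $b_0^j\le b<b_0^{j+1}$, regard this power as a subset of $[b]^V$. It has at least $b_0^{-d}\,b^{d-\rho(G)-\eta/2}$ words, which suffices for large $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:join}]
Let $V_1$ and $V_2$ be the two vertex sets. In a separation of the join, $A\cup B$ lies within one of them. So the separations of the join are exactly the separations of $G_1$ with $V_2$ added to $S$, and those of $G_2$ with $V_1$ added to $S$.

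Given a rigid code for the join, fix the most frequent value of $x_{V_2}$. This leaves a rigid code for $G_1$ of at least the same relative size. By symmetry, $\rho(G_1\vee G_2)\ge\max_i\rho(G_i)$.

Conversely, fix $\eta>0$, let $b$ be large, and put $\delta=b^{-\max_i\rho(G_i)-\eta}$. By Lemma~\ref{lem:power}, there are rigid codes $\sC_i\subseteq\Z_b^{V_i}$ of relative size at least $\delta$. Let $N=\lceil(d\ln b+1)/\delta\rceil$, where $d=|V_1|+|V_2|$. A given word is missed by $N$ independent uniform translates of $\sC_i$ with probability at most $e^{-\delta N}<b^{-d}$. Hence there is a coloring $\chi_i:\Z_b^{V_i}\to\Z_N$ in which every color class lies in a translate of $\sC_i$.

For some $a\in\Z_N$, the code
\[
\sC=\{x:\chi_1(x_{V_1})+\chi_2(x_{V_2})=a\}
\]
has relative size at least $1/N$. If two of its words agree on $V_2$, their restrictions to $V_1$ lie in a common translate of $\sC_1$. So for each separation of $G_1$, the side that is determined in $\sC_1$ is also determined in $\sC$. The same holds for $G_2$, and thus $\sC$ is rigid. Its redundancy is at most $\log_bN$. Let $b\to\infty$ and then $\eta\to0$.
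\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
\emph{Frames.} For $x\in\Omega_q$, the line $x^\perp$ has $q+1$ points. It does not contain $x$, and it meets the conic in at most two points. So $x$ is orthogonal to between $q-1$ and $q+1$ points of $\Omega_q$. Two orthogonal points of $\Omega_q$ span a nondegenerate subspace, so they extend to a unique orthogonal triple in $\Omega_q$. Each point therefore lies in between $(q-1)/2$ and $(q+1)/2$ triples. This gives both counts.

\emph{Cliques.} Let $M$ be the $0$--$1$ orthogonality matrix on all $q^2+q+1$ projective points. It is symmetric with row sums $q+1$, and $M^2=qI+\mathbf 1\mathbf 1^\top$. So its eigenvalues on $\mathbf 1^\perp$ are $\pm\sqrt q$. A clique of $\Gamma_{q,t}$ projects injectively to a set $K\subseteq\Omega_q$ with
\[
0=\mathbf 1_K^\top M\mathbf 1_K\ge\frac{(q+1)|K|^2}{q^2+q+1}-\sqrt q\,|K| .
\]
Hence $|K|\le\sqrt q\,(q+1)$.

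\emph{Redundancy at most $3t$.} Represent each $x\in\Omega_q$ by a vector of $\F_q^3$, and let
\[
\sC=\Big\{c\in\F_q^{\Omega_q\times[t]}:\sum_{y\in\Omega_q}c_{(y,i)}\,y=0\text{ for every }i\in[t]\Big\}.
\]
This code has redundancy at most $3t$. Taking the inner product of the $i$-th equation with $x$ shows that the vertex $(x,i)$ is determined by its neighbors.

In any separation $(A,B,S)$, one of $A$ and $B$ contains no edge. Suppose otherwise, and let $x,x'$ and $y,y'$ be the projective points of an edge in $A$ and an edge in $B$. These four points are distinct: for example, $x=y$ would give an edge between $A$ and $B$, because $y\ne y'$ and $y\cdot y'\ne0$. Thus $y$ and $y'$ both lie on the two distinct lines $x^\perp$ and $(x')^\perp$, which is impossible. The side without edges has all its neighbors in $S$, so $S$ determines it. Hence $\sC$ is rigid.

\emph{Redundancy at least $3t$.} Take any rigid code and any vertex $v$. Consider the separation formed by $v$, its other non-neighbors, and its neighbors. There are at least $(q-1)t\ge3t$ such non-neighbors. If for some $v$ they are determined by the neighbors of $v$, the redundancy is at least $3t$. Otherwise every vertex is determined by its neighbors. A frame is then determined by its complement, and again the redundancy is at least $3t$.
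\end{proof}

For Proposition~\ref{prop:matroid} we need the standard passage from entropies to codes.

\begin{lemma}\label{lem:types}
Let $h$ be an almost entropic matroid rank function on $E$, and let $\eta>0$. For arbitrarily large $b$, there is a set $\sC_0\subseteq\Z_b^E$ such that:
\begin{enumerate}
\item $|\sC_0|\ge b^{h(E)-\eta}$;
\item the projection of $\sC_0$ onto any $W\subseteq E$ has at most $b^{h(W)+\eta}$ elements;
\item this projection is injective whenever $h(W)=h(E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi>0$ be small. Choose $Y$ with rational probabilities such that $|\Ent(Y_W)-h(W)|\le\xi$ for all $W$, with entropy in bits. Let $N$ be a large multiple of the denominators. Let $T$ be the set of $E$-tuples of strings of length $N$ whose joint empirical distribution is the law of $Y$.

The projection of $T$ onto $W$ is the type class of $Y_W$. Its size lies between $2^{N\Ent(Y_W)-o(N)}$ and $2^{N\Ent(Y_W)}$. All fibers of this projection have the same size, because permutations of the $N$ positions act transitively on $T$. Since $h(\{i\})\le1$, we can identify $T$ with a subset of $\Z_b^E$, where $b=\lceil2^{N(1+\xi)}\rceil$.

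If $h(W)=h(E)$, the fibers have size at most $2^{2\xi N+o(N)}$. Choose words of $T$ greedily, each time discarding all words that agree with the chosen one on some such $W$. This gives a set $\sC_0$ that has property 3 and contains at least $2^{N(h(E)-3\xi)-o(N)}$ words. Properties 1 and 2 follow when $\xi$ is small in terms of $\eta$ and $|E|$, and $N$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matroid}]
Let $V$ be the vertex set of $H_h$, and let $k=3|E|$. In this proof, independent sets and circuits always refer to the matroid $h^*$.

\paragraph{If $\rho(H_h)\le k$, then $h$ is almost entropic.}
Fix $\eta\in(0,1)$, and take a rigid code $\sC\subseteq[b]^V$ of redundancy at most $k+\eta$. Let $Y$ be uniform on $\sC$, measure entropy in base $b$, and define
\[
g(A)=|A|-\Ent(Y_A\mid Y_{V\setminus A}),\qquad A\subseteq V .
\]
For $v\notin A$, we have $g(A\cup\{v\})-g(A)=1-\Ent(Y_v\mid Y_{V\setminus(A\cup\{v\})})$. This increment is nonnegative and does not increase as $A$ grows. So $g$ is monotone and submodular. Also $g(V)\le k+\eta$.

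No set of $k+1$ or more vertices is determined by its complement. Rigidity for the separation with sides $I$ and $D_I$ therefore shows that $I$ is determined by its complement. Thus
\begin{equation}\label{eq:indep}
g(I)=|I|\quad\text{for every independent set }I .
\end{equation}
In the same way, the separation with sides $R\cup D_R$ and $Z_R$ shows that $V\setminus(R\cup Z_R)$ determines $Z_R$. Hence $g(R)+|Z_R|=g(R\cup Z_R)\le k+\eta$. Since $|Z_R|=k-|R|+1$, this gives
\begin{equation}\label{eq:circuit}
g(R)\le|R|-1+\eta\quad\text{for every circuit }R .
\end{equation}

Let $A\subseteq E$, and let $I$ be a maximal independent subset of $A$. Each $v\in A\setminus I$ lies in a circuit $R\subseteq I\cup\{v\}$. By submodularity, \eqref{eq:indep} and \eqref{eq:circuit},
\[
g(I\cup\{v\})-g(I)\le g(R)-g(R\setminus\{v\})\le\eta .
\]
It follows that $h^*(A)\le g(A)\le h^*(A)+|E|\eta$ for every $A\subseteq E$. By the chain rule,
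\[
\Ent(Y_A\mid Y_{V\setminus E})=|A|-g(E)+g(E\setminus A).
\]
The right side is within $|E|\eta$ of $|A|-h^*(E)+h^*(E\setminus A)=h(A)$. The left side, as a function of $A$, is a nonnegative combination of entropy functions, so it is almost entropic. Letting $\eta\to0$ shows that $h$ is almost entropic.

\paragraph{If $h$ is almost entropic, then $\rho(H_h)\le k$.}
Fix $\eta>0$, and take $\sC_0$ from Lemma~\ref{lem:types} with $b$ large. We first construct a set $\sC_1\subseteq\Z_b^E\times\Z_b^k$, of relative size at least $\frac12b^{-k-3\eta}$, with the following property.
\begin{quote}
$(*)$ Let $A\subseteq E$ and $(y,\zeta),(y',\zeta')\in\sC_1$. Suppose that $y$ and $y'$ agree outside $A$, and that $\zeta$ and $\zeta'$ agree outside $[k-h^*(A)]$. Then $\zeta=\zeta'$. If $A$ is independent, then also $y=y'$.
\end{quote}
Retain each $\zeta\in\Z_b^k$ with probability $\pi=b^{h^*(E)-k-2\eta}$, and assign it a uniform shift $\tau_\zeta\in\Z_b^E$. All these choices are independent. Consider the words $(c+\tau_\zeta,\zeta)$ with $c\in\sC_0$ and $\zeta$ retained. Delete every word that, together with a word having $\zeta'\ne\zeta$, satisfies the hypothesis of $(*)$ for some $A$.

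Fix $c$, $\zeta$ and $A$, and condition on $\zeta$ being retained. There are at most $b^{k-h^*(A)}$ relevant values $\zeta'$, and each is retained with probability $\pi$. A retained $\zeta'$ causes a deletion only if the restriction of $c+\tau_\zeta-\tau_{\zeta'}$ to $E\setminus A$ lies in the projection of $\sC_0$. This has probability at most
\[
b^{h(E\setminus A)-|E\setminus A|+\eta}=b^{h^*(A)-h^*(E)+\eta}.
\]
Multiplying these three bounds and summing over $A$, the word is deleted with probability at most $2^{|E|}b^{-\eta}\le1/2$. Since $h(E)+h^*(E)=|E|$, some outcome leaves at least $\frac12\pi b^k|\sC_0|\ge\frac12b^{|E|-3\eta}$ words. Let $\sC_1$ be the set of these words.

The first assertion of $(*)$ holds by construction. If $A$ is independent, then $h(E\setminus A)=h(E)$, so the second assertion follows from property 3 of Lemma~\ref{lem:types}. Note that $(*)$ also holds for every translate of $\sC_1$.

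Now label the vertices of each set $Z_R$ by $1,\dots,k-h^*(R)$. For $x\in\Z_b^V$ and $j\in[k]$, let $\zeta_j(x)$ be the sum of all coordinates with label $j$. By averaging, some translate of $\sC_1$ has a preimage $\sC$ under the map $x\mapsto(x_E,\zeta(x))$ whose relative size is at least $\frac12b^{-k-3\eta}$. We claim that $\sC$ is rigid.

The complement of $H_h$ is bipartite, with parts $E\cup\bigcup_RD_R$ and $\bigcup_ID_I\cup\bigcup_RZ_R$. In a separation $(A,B,S)$, we may therefore assume that $A$ lies in the first part and $B$ in the second. Let $x,x'\in\sC$ agree on $S$. There are two cases.
\begin{itemize}
\item \emph{$A$ is an independent subset of $E$.} Every labeled vertex of $B$ lies in some $Z_R$ with $R\supseteq A$, so its label is at most $k-h^*(R)\le k-h^*(A)$. By $(*)$, we have $x_E=x'_E$. Thus $S$ determines $A$.
\item \emph{$A$ meets some $D_R$, or $A$ is a dependent subset of $E$.} A dependent set lies in no independent set, and it lies in a circuit only if it equals that circuit. So in both situations there is a circuit $R$ with $A\subseteq R\cup D_R$ and $B\subseteq Z_R$. By $(*)$ applied to $R$, we have $\zeta(x)=\zeta(x')$. The two words agree on all labeled vertices outside $Z_R$, and each label occurs at most once in $Z_R$. So they agree on $Z_R$, and $S$ determines $B$.
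\end{itemize}
Hence $\sC$ is rigid, and $\rho(H_h)\le k+3\eta+\log_b2$. Let $b\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
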